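# The Critical Patch Size of Random Graphs with Independent Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population diffusing on a graph with sinks survives when its reaction-to-diffusion ratio reaches the Dirichlet eigenvalue $\xi$ of the habitat. For a random graph on $n$ vertices with independent edges, $\xi$ is known to be close to the Dirichlet eigenvalue $\lambda$ of the expected Laplacian when $\lambda\gg\log n$. We study what replaces this law for smaller $\lambda$, with arbitrary edge probabilities and no condition on the degrees.

We prove that, if $\lambda$ exceeds a constant $C(\epsilon)$, then with probability at least $1-n^{-2}$ either $\xi\ge(1-\epsilon)\lambda$, or some patch of at most $C(\epsilon)\log n/\lambda$ vertices has Dirichlet eigenvalue at most $\xi/(1-\epsilon)$. The bound holds for all sink sets at once and extends to higher eigenvalues. For $\lambda\gg\sqrt{\log n}$ it shows that $\xi$ is the smaller of $\lambda$ and the minimum non-sink degree, up to an error $o(\lambda)$ in probability. Examples show that $\sqrt{\log n}$ cannot be lowered, that below this scale the order $\log n/\lambda$ cannot be reduced, and that for fixed $\lambda$ even patches of $n/2$ vertices may not suffice.

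## 1 Introduction

A population that reproduces locally and disperses into hostile surroundings persists only if growth compensates for its losses. In the classical KiSS model [12, 19], the ratio $\rho$ of growth rate to diffusivity is compared with the principal Dirichlet eigenvalue of the habitat. For an interval this gives the critical length $\pi/\sqrt\rho$.

Apollonio, Tora and Vergni [1] consider a graph in which a set of sinks plays the role of the boundary. The threshold is then the least eigenvalue $\xi$ of the Laplacian restricted to the non-sinks. For the binomial random graph $\mathbb G(n,p)$ with $s$ sinks, where $\lim s/n<1$ and $sp\gg\log n$, they prove that $\xi/sp\to1$ almost surely. Structured networks and non-asymptotic regimes are among their open directions.

The number $sp$ is the least eigenvalue $\lambda$ of the expected matrix, which we call the *mean-field threshold*. For any independent edges, the matrix Chernoff bound [21] gives
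$$\mathbb P\big(\xi\le(1-\epsilon)\lambda\big)\le n e^{-\epsilon^2\lambda/4},$$
so the same logarithm appears in general. It also appears, as a condition on the expected degrees, in the results of Chung and Horn [4] and Oliveira [17] on normalized Laplacians.

Below this scale, the results we know of assume some homogeneity. In $\mathbb G(n,p)$, Pirani and Sundaram [18] prove $\xi\sim sp$ when $\limsup \log n/np<1$ and $s\ll\sqrt{np}$. The spectral gap at logarithmic mean degree is found in [7, 13], where it is governed by vertices of low degree or by small pendant trees. Coja-Oghlan and Lanka [5] find a large well-connected core in sparse graphs with given expected degrees. The idea that rare small regions create the bottom of a spectrum goes back to Lifshitz; see [10, 20].

The closest general result is due to Bandeira [3]. He shows that the top eigenvalue of a centred random Laplacian is asymptotic to its largest diagonal entry when the degree variances are comparable and at least $(\log n)^{1/2+c}$. The scale $\sqrt{\log n}$ is thus already visible there. However, the errors in that estimate, in the regularization bounds of [14] and in the Gaussian comparison of [22] grow with the degrees. They can therefore be far larger than $\lambda$.

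We remove both the logarithmic hypothesis and the dependence on the degrees. Let $\mu(k)$ be the least Dirichlet eigenvalue of a patch of at most $k$ non-sinks. For arbitrary independent edges and $\lambda\ge C=C(\epsilon)$, we prove that with probability at least $1-n^{-2}$,
$$\xi\ \ge\ (1-\epsilon)\min\Big\{\lambda,\ \mu\Big(\frac{C\log n}{\lambda}\Big)\Big\}.$$
Survival appreciably below the mean-field threshold is therefore due to a small refuge. We then construct habitats that show how far this statement, and with it the law of [1], can be improved.

## 2 Survival in structured random graphs with sinks

Let $n\ge2$, and let $P=(p_{uv})$ assign a probability to each pair of distinct vertices of $[n]$. The random graph $G$ contains each pair $uv$ independently with probability $p_{uv}$. We write $\#$ for cardinality, $\|\cdot\|$ for the Euclidean norm, and $x_n\ll y_n$ for $x_n/y_n\to0$. The quadratic forms of the Laplacian $L(G)$ and of its expectation are
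$$Q_G(f)=\sum_{uv\in E(G)}(f_u-f_v)^2,\qquad Q_P(f)=\sum_{u<v}p_{uv}(f_u-f_v)^2 .$$

A *habitat* is a pair $(G,S)$, where $S\subsetneq[n]$ is a possibly empty set of sinks. Deleting the rows and columns of $S$ from $L(G)$ gives a matrix $L^{(S)}$. Its quadratic form is $Q_G$ restricted to the functions that vanish on $S$. We denote by
$$\xi_1\le\xi_2\le\cdots\qquad\text{and}\qquad\lambda_1\le\lambda_2\le\cdots$$
the eigenvalues of $L^{(S)}$ and of $\mathbb E L^{(S)}$, and put $\xi=\xi_1$, $\lambda=\lambda_1$. As in [1], the habitat is *healthy* if $\xi\le\rho$. For $S=\emptyset$, the number $\xi_2$ is the algebraic connectivity of $G$.

A *patch* is a nonempty set $U$ of non-sinks. Its Dirichlet eigenvalue is
$$\xi(U)=\min\{Q_G(f):\ \|f\|=1,\ f=0\text{ outside }U\}.$$
Thus $\xi(U)\le\rho$ means that $U$ sustains the population even if every other vertex becomes a sink. For real $k\ge0$ let
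$$\mu(k)=\min\{\xi(U):\ U\text{ a patch},\ \#U\le k\},$$
with $\mu(k)=\infty$ for $k<1$. Let $\delta$ be the least degree in $G$ of a non-sink. By the variational principle and Gershgorin's theorem,
$$\xi\le\mu(k),\qquad\text{and}\qquad \delta-k\le\mu(k)\le\mu(1)=\delta\quad\text{for }k\ge1. \tag{1}$$
Finally, let $H$ be a graph on $N$ vertices with algebraic connectivity $\alpha$, and let $f$ vanish outside $U$. Subtracting the mean of $f$ and using Cauchy–Schwarz gives
$$Q_H(f)\ge\alpha\,(1-\#U/N)\,\|f\|^2 . \tag{2}$$

### 2.1 Recall on standard tools

Let $(a_e)$ be finitely many independent Bernoulli variables with means $p_e$, and let $(\sigma_e)$ be independent uniform signs, independent of $(a_e)$. Let $X$ be a bounded set of vectors $(x_e)$, and let $\Psi:[0,\infty)\to[0,\infty)$ be convex and increasing.

*Symmetrization.* Comparing $(a_e)$ with an independent copy and using convexity gives
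$$\mathbb E\,\Psi\Big(\sup_{x\in X}\Big|\sum_e(a_e-p_e)x_e\Big|\Big)\le\mathbb E\,\Psi\Big(2\sup_{x\in X}\Big|\sum_e\sigma_ea_ex_e\Big|\Big).$$

*Contraction* [15, Theorem 4.12]. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then
$$\mathbb E\,\Psi\Big(\tfrac12\sup_{x\in X}\Big|\sum_e\sigma_e\varphi(x_e)\Big|\Big)\le\mathbb E\,\Psi\Big(\sup_{x\in X}\Big|\sum_e\sigma_ex_e\Big|\Big).$$

*The Borsuk–Ulam theorem* [16]. A continuous odd map from the unit sphere of $\mathbb R^j$ to $\mathbb R^{j-1}$ has a zero.

*Friedman's theorem* [8]. For fixed even $D\ge4$ and all large $N$, there is a $D$-regular graph on $N$ vertices with algebraic connectivity at least $D-2\sqrt{D-1}-1$.

## 3 Results

Our main result is non-asymptotic, and its constant does not depend on $n$, $P$ or $S$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that, for every $n\ge2$ and every $P$, the following holds with probability at least $1-n^{-2}$. For every sink set $S$ and every index $j$ with $\lambda_j\ge C$,*
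$$\xi_j\ \ge\ (1-\epsilon)\min\Big\{\lambda_j,\ \mu\Big(\frac{C\log n}{\lambda_j}\Big)\Big\}.$$

Suppose that this event occurs, that $\lambda\ge C$, and that the habitat is healthy for some $\rho<(1-\epsilon)\lambda$. Then a patch of at most $C\log n/\lambda$ vertices sustains the population by itself at ratio $\rho/(1-\epsilon)$. This remains true if the sinks are chosen after seeing the graph.

For the bottom of the spectrum the bound is asymptotically an equality. Below, $n\to\infty$, all parameters may depend on $n$, and "with high probability" means with probability tending to $1$.

**Theorem 2.** *Consider any sequence of random habitats with independent edges and deterministic sink sets.*

*(i) If $\lambda\to\infty$ and $k\gg\log n/\lambda$, then for every $\epsilon>0$, with high probability,*
$$(1-\epsilon)\min\{\lambda,\mu(k)\}\le\xi\le(1+\epsilon)\min\{\lambda,\mu(k)\}.$$

*(ii) If $\lambda\gg\sqrt{\log n}$, then $\big(\xi-\min\{\lambda,\delta\}\big)/\lambda\to0$ in probability.*

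*(iii) For $S=\emptyset$, both statements hold with $\xi_2,\lambda_2$ in place of $\xi,\lambda$, provided that $k\ll n$ in (i).*

For $\lambda\gg\sqrt{\log n}$, a vertex of low degree is therefore the only obstruction to $\xi/\lambda\to1$ in probability. In the model of [1], this applies whenever $sp\gg\sqrt{\log n}$.

Our examples all attach the sinks in the same way. Take $s\ge2$ sinks and a deterministic graph $H$ on the non-sinks. Join each non-sink to each sink independently with probability $1/2$. Then $\mathbb EL^{(S)}=L(H)+(s/2)I$, so $\lambda=s/2$ for every $H$.

**Theorem 3.** *Fix $A>0$ and let $a=\min\{1/2,\,1/(10\sqrt A)\}$. In the model just described, the following hold for large $n$.*

*(i) If $\lambda\le A\log n$ and $H$ has no edges, then $\xi\le(1-a)\lambda$ with high probability.*

*(ii) If $\lambda\le\sqrt{A\log n}$, there is a connected $H$ such that $\xi\le(1-a)\lambda$ with high probability, although $\mu(A\log n/\lambda)\ge\lambda$, and in particular $\delta\ge\lambda$, for every outcome.*

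*(iii) If $s$ is fixed, there is a connected $H$ such that $\xi\le\lambda-1/70$ with high probability, although $\mu(n/2)\ge\lambda$ for every outcome.*

Together, these theorems say how large a patch one must examine. Fix a sequence of values $\lambda\ge1$ with $2\lambda$ an integer. Call a sequence $k$ *sufficient* if
$$\big(\xi-\min\{\lambda,\mu(k)\}\big)/\lambda\to0\quad\text{in probability}$$
for every sequence of habitats as in Theorem 2 with these mean-field thresholds. By (1), any sequence larger than a sufficient one is sufficient. Theorems 2 and 3 give the following classification.

| Mean-field threshold | Sufficient patch sizes |
|---|---|
| $\lambda\gg\log n$ | all $k\ge0$ |
| $\sqrt{\log n}\ll\lambda=O(\log n)$ | exactly those with $k\ge1$ eventually |
| $1\ll\lambda=O(\sqrt{\log n})$ | exactly those with $k\gg\log n/\lambda$ |
| $\lambda$ constant | none with $k\le n/2$ |

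The first row is the regime of [1]. Necessity in the third row holds because $A$ is arbitrary in Theorem 3(ii). At $\lambda\asymp\sqrt{\log n}$ the required size jumps from one vertex to more than any constant multiple of $\sqrt{\log n}$.

## 4 Proofs

Call a vertex set $U$ *$k$-thick* if every component of the induced graph $G[U]$ has more than $k$ vertices. The empty set is $k$-thick. Call a function $\tau\ge0$ *$k$-thick* if $\{\tau>t\}$ is $k$-thick for every $t>0$.

We need four lemmas. The first three show that $Q_G$ is not much smaller than $Q_P$ on functions dominated by a thick function. The fourth splits any function into such a part and a part that lives on small patches.

**Lemma 1.** *Fix $U\subseteq[n]$, $M>0$ and $\eta\in(0,1)$. With probability at least $1-5^{\#U}e^{-\eta^2M/1024}$, every $g$ that vanishes outside $U$ and has $\|g\|_\infty\le1/2$ satisfies*
$$Q_G(g)\ge(1-\eta)Q_P(g)-\eta M .$$

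**Proof.** Let $X$ be the set of vectors $(g_u-g_v)_{u<v}$, where $g$ is as in the statement and $Q_P(g)\le M$. This set is compact, convex and symmetric. It has dimension at most $\#U$, and all coordinates lie in $[-1,1]$. The usual volume argument gives $X_0\subseteq X$ with $\#X_0\le5^{\#U}$ and $X\subseteq X_0+\frac12X$. Hence every linear functional $\psi$ satisfies $\sup_X|\psi|\le2\max_{X_0}\psi$.

Let $a_e$ indicate that the pair $e$ is an edge, and put $Z=\sup_{x\in X}|\sum_e(a_e-p_e)x_e^2|$. Set $\theta=\eta/512$. We symmetrize and then, conditionally on $(a_e)$, apply contraction to the vectors $(a_ex_e)$ with $\varphi(y)=\min\{y^2,1\}/2$. This gives
$$
\begin{aligned}
\mathbb Ee^{\theta Z}&\le\mathbb E\exp\Big(2\theta\sup_X\Big|\sum_e\sigma_ea_ex_e^2\Big|\Big)
\le\mathbb E\exp\Big(8\theta\sup_X\Big|\sum_e\sigma_ea_ex_e\Big|\Big)\\
&\le\sum_{x\in X_0}\prod_e\Big(1+p_e\big(\cosh(16\theta x_e)-1\big)\Big)\le5^{\#U}e^{256\theta^2M}.
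\end{aligned}
$$
The last step uses $\cosh y\le1+y^2$ for $|y|\le1$. By Markov's inequality, $\mathbb P(Z\ge\eta M)\le5^{\#U}e^{-\eta^2M/1024}$.

Suppose that $Z<\eta M$. If $Q_P(g)\le M$, then $Q_G(g)\ge Q_P(g)-\eta M$. Otherwise, scale $g$ down so that its $Q_P$-value is $M$. Homogeneity then gives $Q_G(g)\ge(1-\eta)Q_P(g)$. $\square$

A union bound over all supports would cost $\log n$ per vertex, and one over connected supports would depend on the degrees. We avoid both by letting a random thinning of $G$ guess the support. This is a weighted form of the percolation argument for counting lattice animals [9], combined with sprinkling.

For an integer $r\ge2$, define the *cost* of a vertex set $U$ in $G$ by
$$c_r(U)=\min_{\ell,F}\Bigg[\sum_{u\in U}(1+\ell_u)+\sum_{uv\in F}\max\{\ell_u,\ell_v\}+\frac1r\sum_{\substack{uv\in E(G)\\u\in U,\ v\notin U}}2^{-\ell_u}\Bigg]. \tag{3}$$
Here $\ell$ ranges over labellings $U\to\{0,1,2,\dots\}$, and $F$ over forests consisting of a spanning tree of each component of $G[U]$. Note that $c_r(U)\ge\#U$.

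**Lemma 2.** *For every $\eta\in(0,1/2)$ there is $C_1=C_1(\eta)\ge2$ such that the following holds with probability at least $1-n^{-2}$. For every integer $r\ge C_1$, every $(C_1\log n/r)$-thick set $U$, and every $g$ that vanishes outside $U$ and has $\|g\|_\infty\le1/2$,*
$$Q_G(g)\ge(1-2\eta)Q_P(g)-2\eta\,r\,c_r(U). \tag{4}$$

**Proof.** We take $C_1\ge1/\eta$. Fix integers $r\ge C_1$ and $b\ge1$, and put $k=C_1\log n/r$. For a fixed set $U$, let $\mathcal D(U)$ be the event that some $g$ vanishing outside $U$, with $\|g\|_\infty\le1/2$, satisfies
$$Q_G(g)<(1-2\eta)Q_P(g)-\eta rb .$$
This event is preserved by deleting edges of $G$. Let $\mathcal B(r,b)$ be the event that $\mathcal D(U)$ occurs for some nonempty $k$-thick $U$ with $c_r(U)\le b$.

If (4) fails for $r$ and $U$, then $U\neq\emptyset$ and $\mathcal B(r,b)$ occurs with $b=\lceil c_r(U)\rceil\le2c_r(U)$. Moreover $b\ge\#U>k$, so $rb>C_1\log n$. It remains to bound $\mathbb P(\mathcal B(r,b))$.

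Give the vertices independent labels $J_u$, independent of $G$, with $\mathbb P(J_u=i)=2^{-i-1}$ for $i\ge0$. Given $G$ and $J$, keep each edge $uv$ of $G$ independently with probability
$$q_{uv}=r^{-1}2^{-\max\{J_u,J_v\}},$$
and call the resulting graph $G'$. Let $\mathcal U$ be the family of nonempty sets of at most $b$ vertices that are unions of components of $G'$, each with more than $k$ vertices. A member of $\mathcal U$ is determined by a list of $\lfloor b/k\rfloor$ vertices, with repetitions allowed. Therefore
$$\#\mathcal U\le n^{b/k}=e^{rb/C_1}.$$
Let $\mathcal E$ be the event that $\mathcal D(U)$ occurs for some $U\in\mathcal U$. We estimate its probability in two ways.

First condition on a graph $G$ in $\mathcal B(r,b)$. Choose a witness $U$, and $\ell,F$ attaining (3). Then $U\in\mathcal U$ provided that $J=\ell$ on $U$, all edges of $F$ are kept, and no edge leaving $U$ is kept. Given $J=\ell$ on $U$, an edge leaving $U$ at $u$ is kept with probability at most $2^{-\ell_u}/r\le1/2$, whatever the other labels are. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the three requirements hold with probability at least
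$$\prod_{u\in U}2^{-1-\ell_u}\ \prod_{uv\in F}\frac{2^{-\max\{\ell_u,\ell_v\}}}{r}\prod_{\substack{uv\in E(G)\\u\in U,\ v\notin U}}4^{-2^{-\ell_u}/r}\ \ge\ r^{-\#F}4^{-c_r(U)}\ \ge\ (4r)^{-b}.$$
Thus $\mathbb P(\mathcal E)\ge(4r)^{-b}\,\mathbb P(\mathcal B(r,b))$.

Next condition on $(J,G')$, which determines $\mathcal U$. The edges of $G$ remain independent. Those of $G'$ are present, and any other pair $e$ is present with probability
$$\frac{p_e(1-q_e)}{1-p_eq_e}\ge(1-\eta)p_e .$$
By monotonicity, the conditional probability of $\mathcal D(U)$ is at most its probability under the edge probabilities $P'=(1-\eta)P$. We have $(1-2\eta)Q_P\le(1-\eta)Q_{P'}$. So Lemma 1, applied to $P'$ with $M=rb$, bounds this probability by $5^be^{-\eta^2rb/1024}$ for each $U\in\mathcal U$.

Summing over $\mathcal U$ and comparing the two estimates, we obtain
$$\mathbb P(\mathcal B(r,b))\le\exp\Big(rb\Big[\frac{\log(20r)}r+\frac1{C_1}-\frac{\eta^2}{1024}\Big]\Big)\le e^{-\eta^2rb/2048}$$
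once $C_1$ is large. At most $m$ pairs $(r,b)$ have product $m$. The probability that (4) ever fails is thus at most $\sum_{m>C_1\log n}me^{-\eta^2m/2048}$. For large $C_1$, this is at most $n^{-2}$ for all $n\ge2$. $\square$

The next step uses truncation along level sets, as in the theory of Sobolev inequalities [2]. A single level set may have a large cost, but the average cost is controlled by the norm and the energy.

**Lemma 3.** *For every $\gamma\in(0,1)$ there is $C_2=C_2(\gamma)$ such that the following holds with probability at least $1-n^{-2}$. For every real $\Lambda\ge C_2$, every $(C_2\log n/\Lambda)$-thick function $\tau$, and every $h$ with $|h|\le\tau$ pointwise,*
$$(1-\gamma)Q_P(h)\le Q_G(h)+\gamma\big(\Lambda\|\tau\|^2+Q_G(\tau)\big).$$

**Proof.** Put $\kappa=8/\gamma$, $R=e^\kappa$, $\eta=\gamma/(40R^2)$ and $C_2=2C_1(\eta)$. We work on the event of Lemma 2. Let $r=\lfloor\Lambda\rfloor\ge\Lambda/2\ge C_1$. Then each set $U_t=\{\tau>t\}$ is $(C_1\log n/r)$-thick.

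*The average cost.* We claim that
$$r\int_0^\infty c_r(U_t)\,t\,dt\le5\big(\Lambda\|\tau\|^2+Q_G(\tau)\big). \tag{5}$$
For $x>t>0$, let $\ell_t(x)$ be the least integer $i\ge0$ with $x-t\ge2^{-i}t$. It is nonincreasing in $x$. The inequality $\ell_t(x)>i$ holds exactly when $x/(1+2^{-i})<t<x$, and this interval has length at most $2^{-i}x$. Hence
$$\int_0^x\ell_t(x)\,t\,dt\le\sum_{i\ge0}2^{-i}x^2=2x^2. \tag{6}$$
Give $u\in U_t$ the label $\ell_t(\tau_u)$. By (6), the first sum in (3) contributes at most $\frac52\|\tau\|^2$ to $\int c_r(U_t)\,t\,dt$.

To choose the forests, scan the edges of $G$ in nonincreasing order of $m_{uv}=\min\{\tau_u,\tau_v\}$. Retain each edge that closes no cycle with those already retained, and call the resulting forest $F$. The edges of $G[U_t]$ form an initial segment of the scan. So the edges of $F$ with $m_{uv}>t$ span every component of $G[U_t]$. The larger label on such an edge is $\ell_t(m_{uv})$. By (6), the second sum in (3) contributes at most
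$$2\sum_{uv\in F}m_{uv}^2\le2\|\tau\|^2 .$$
For the last inequality, root each tree and charge each edge to its endpoint farther from the root.

Finally, an edge with $\tau_u>\tau_v$ leaves $U_t$ exactly when $\tau_v\le t<\tau_u$, and
$$\int_{\tau_v}^{\tau_u}2^{-\ell_t(\tau_u)}\,t\,dt\le\int_{\tau_v}^{\tau_u}(\tau_u-t)\,dt=\tfrac12(\tau_u-\tau_v)^2 .$$
The third term in (3) therefore contributes at most $Q_G(\tau)/(2r)$. This proves (5).

*Truncation.* Define the odd function $\chi_t(x)=\int_0^x\mathbf 1\{t<|z|<Rt\}\,dz$. For all real $x,y$,
$$(\kappa-4)(x-y)^2\le\int_0^\infty\big(\chi_t(x)-\chi_t(y)\big)^2\,\frac{dt}t\le\kappa(x-y)^2. \tag{7}$$
The upper bound follows from Cauchy–Schwarz in $z$, since $\int_0^\infty\mathbf 1\{t<|z|<Rt\}\,dt/t=\kappa$ for $z\ne0$. For the lower bound we may assume, by symmetry, that $x\ge|y|$ and $x>y$. Then
$$\int_{x/R}^x\big(\chi_t(x)-\chi_t(y)\big)\frac{dt}t=\int_y^x\Big(\kappa-\log\frac x{|z|}\Big)_+dz\ge(\kappa-2)(x-y).$$
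Indeed, the mean of $\log(x/|z|)$ over $[y,x]$ is at most $1$ if $y\ge0$, and at most $2$ if $y<0$. The interval $[x/R,x]$ has measure $\kappa$ under $dt/t$. Cauchy–Schwarz and $(\kappa-2)^2/\kappa\ge\kappa-4$ now give (7).

*Integration.* The function $h_t=\chi_t\circ h$ vanishes outside $U_t$ and satisfies $\|h_t\|_\infty\le Rt$. Applying (4) to $h_t/(2Rt)$ gives
$$(1-2\eta)Q_P(h_t)\le Q_G(h_t)+8\eta R^2t^2\,r\,c_r(U_t).$$
Integrate against $dt/t$, and use (5) together with (7) on every pair of vertices:
$$(1-2\eta)(\kappa-4)\,Q_P(h)\le\kappa\,Q_G(h)+\gamma\big(\Lambda\|\tau\|^2+Q_G(\tau)\big).$$
Dividing by $\kappa\ge1$ finishes the proof, since $(1-2\eta)(1-4/\kappa)\ge1-\gamma$. $\square$

The last lemma is deterministic. The function $\tau$ below is the *area opening* of $|f|$ from mathematical morphology [23]. The splitting is a nonlinear version of IMS localization [6].

**Lemma 4.** *Let $G$ be any graph on $[n]$, let $k,\beta>0$, and put $B=e^{\pi/(2\beta)}$. There is a continuous odd map $f\mapsto h$ from $\mathbb R^n$ to itself such that, for every $f$, some function $w$ and some $k$-thick function $\tau$ satisfy:*

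*(a) $h^2+w^2=f^2$ pointwise, and $Q_G(h)+Q_G(w)\le(1+\beta^2)Q_G(f)$;*

*(b) every component of $G[\{w\ne0\}]$ has at most $k$ vertices;*

*(c) $|h|\le B\tau$, $\tau\le|f|$, and $Q_G(\tau)\le Q_G(f)$.*

**Proof.** Define
$$\tau_u=\max\Big\{\min_{v\in K}|f_v|:\ u\in K,\ G[K]\text{ connected},\ \#K>k\Big\},$$
with $\tau_u=0$ if there is no such $K$. Then $\tau\le|f|$, and $\tau$ is a continuous even function of $f$. If $\tau_u>t>0$, a maximizing $K$ lies inside $\{\tau>t\}$. So $\tau$ is $k$-thick.

If $uv$ is an edge, adding $v$ to a maximizing set for $u$ shows that $\tau_v\ge\min\{\tau_u,|f_v|\}$. Consequently,
$$uv\in E(G)\ \text{ and }\ \tau_u>\tau_v\quad\Longrightarrow\quad\tau_v=|f_v| . \tag{8}$$
In that case $\tau_u-\tau_v\le|f_u|-|f_v|\le|f_u-f_v|$. Hence $Q_G(\tau)\le Q_G(f)$.

For $y>0$ set $\vartheta_y(x)=\min\{\pi/2,\ \beta\log^+(|x|/y)\}$, and set $\vartheta_0\equiv\pi/2$. Define
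$$\Phi_y(x)=\big(x\cos\vartheta_y(x),\ x\sin\vartheta_y(x)\big),\qquad(h_u,w_u)=\Phi_{\tau_u}(f_u).$$
The first coordinate of $\Phi_y(x)$ vanishes for $|x|\ge By$, so its absolute value is at most $By$. This completes (c). It also shows that this coordinate is jointly continuous in $(x,y)$, including at $y=0$. Thus $f\mapsto h$ is continuous, and it is clearly odd.

The curve $\Phi_y$ is continuous and piecewise smooth, with squared speed $1+(x\vartheta_y'(x))^2\le1+\beta^2$. Also $\Phi_y(x)=(x,0)$ for $|x|\le y$. On an edge $uv$ with $\tau_u\ge\tau_v$, (8) therefore gives $\Phi_{\tau_v}(f_v)=\Phi_{\tau_u}(f_v)$. So
$$(h_u-h_v)^2+(w_u-w_v)^2=\|\Phi_{\tau_u}(f_u)-\Phi_{\tau_u}(f_v)\|^2\le(1+\beta^2)(f_u-f_v)^2,$$
which proves (a).

Finally, $\{w\ne0\}=\{|f|>\tau\}$. By (8), $\tau$ is constant on each component $K$ of the graph induced by this set. If $\#K>k$, then $\tau_u\ge\min_K|f|>\tau_u$ for $u\in K$, which is absurd. This proves (b). $\square$

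**Proof of Theorem 1.** Set
$$\beta=\sqrt{\epsilon/2},\qquad B=e^{\pi/(2\beta)},\qquad\gamma=\frac{\epsilon}{8B^2},\qquad C=C_2(\gamma).$$
We work on the event of Lemma 3, which does not involve $S$ or $j$. Fix $S$ and $j$ with $\Lambda:=\lambda_j\ge C$. Put $k=C\log n/\Lambda$ and $\nu=\min\{\Lambda,\mu(k)\}$. Suppose, for a contradiction, that $\xi_j<(1-\epsilon)\nu$. In particular $\nu>0$.

Let $W$ be the span of the first $j$ eigenvectors of $L^{(S)}$, extended by zero on $S$. Take a unit vector $f\in W$, so that $Q_G(f)\le(1-\epsilon)\nu$. Let $h,w,\tau$ be given by Lemma 4. By (a), both $h$ and $w$ vanish on $S$. By (b), the support of $w$ is a union of mutually non-adjacent patches of size at most $k$. Therefore
$$Q_G(w)\ge\nu\|w\|^2=\nu(1-\|h\|^2).$$
Since $(1+\beta^2)(1-\epsilon)\le1-\epsilon/2$, property (a) yields
$$0\le Q_G(h)\le\nu\big(\|h\|^2-\epsilon/2\big).$$
Thus $\epsilon/2\le\|h\|^2\le1$, and we may replace $\nu$ by $\Lambda$ in the last bound.

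Now apply Lemma 3 to $h$ and the $k$-thick function $B\tau$. By (c), we have $\|\tau\|\le1$ and $Q_G(\tau)\le\Lambda$, so
$$(1-\gamma)Q_P(h)\le\Lambda\big(\|h\|^2-\epsilon/2\big)+2\gamma B^2\Lambda\le(1-\epsilon/4)\,\Lambda\|h\|^2 .$$
As $\gamma<\epsilon/4$ and $h\ne0$, it follows that
$$Q_P(h)<\lambda_j\|h\|^2\qquad\text{for every unit }f\in W. \tag{9}$$

For $j=1$ this is impossible. For $j\ge2$, project $h$ onto the span of the first $j-1$ eigenvectors of $\mathbb EL^{(S)}$. This defines a continuous odd map on the unit sphere of $W$. By the Borsuk–Ulam theorem the projection vanishes for some $f$. For that $f$ we have $Q_P(h)\ge\lambda_j\|h\|^2$, contradicting (9). $\square$

**Remark 4.** Theorem 1 also bounds the number of growing modes. Work on its event and let $\rho\ge C$. Let $T$ be a set of non-sinks that meets every patch $U$ with $\#U\le C\log n/\rho$ and $\xi(U)<\rho$. Then
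$$\#\{j:\xi_j<(1-\epsilon)\rho\}\le\#\{j:\lambda_j<\rho\}+\#T .$$
To see this, let $i=1+\#\{j:\lambda_j<\rho\}$. We may assume $i+\#T\le n-\#S$. Use primes for the habitat with sinks $S\cup T$. Interlacing gives $\lambda_i'\ge\rho$, so $\mu'(C\log n/\lambda_i')\ge\rho$. Interlacing and Theorem 1 then give $\xi_{i+\#T}\ge\xi_i'\ge(1-\epsilon)\rho$.

**Proof of Theorem 2.** For (i), we may assume $\epsilon<1$. Eventually $\lambda\ge C(\epsilon)$ and $k\ge C(\epsilon)\log n/\lambda$. Since $\mu$ is nonincreasing, the lower bound follows from Theorem 1.

For the upper bound, let $\phi$ be a unit eigenvector of $\mathbb EL^{(S)}$ for $\lambda$, extended by zero. Then $\xi\le Q_G(\phi)$. This random variable has mean $\lambda$ and variance at most
$$\sum_{u<v}p_{uv}(\phi_u-\phi_v)^4\le2\lambda .$$
By Chebyshev's inequality, $\xi\le(1+\epsilon)\lambda$ with high probability. Together with $\xi\le\mu(k)$, this proves (i).

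For (ii), apply (i) with $k=\sqrt{\log n}$. By (1), $|\mu(k)-\delta|\le k\ll\lambda$.

For (iii), use Theorem 1 with $j=2$. Take $\phi$ to be a unit eigenvector for $\lambda_2$ orthogonal to the constants, so that $\xi_2\le Q_G(\phi)$. The inequality $\xi\le\mu(k)$ is replaced by $\xi_2\le\mu(k)/(1-k/n)$, which follows from (2). The rest is unchanged. $\square$

**Proof of Theorem 3.** Let $Y\sim\mathrm{bin}(M,1/2)$ with $1\le M\le5A\log n$, and let $i=\lfloor(1-2a)M/2\rfloor$. The entropy lower bound for binomial coefficients gives
$$\mathbb P(Y=i)\ge\frac{e^{-M(1-2i/M)^2}}{M+1}.$$
Here $M(1-2i/M)^2\le M(2a+2/M)^2\le\frac15\log n+8$. So, for large $n$,
$$\mathbb P\big(Y\le(1-2a)M/2\big)\ge n^{-1/2}. \tag{10}$$

*Proof of (i).* The degrees of the $n-s$ non-sinks are independent $\mathrm{bin}(s,1/2)$ variables, and $s\le2A\log n$. By (10), with high probability one of them is at most $(1-2a)\lambda$. Now use $\xi\le\delta$.

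*Proof of (ii).* Let $m=\lceil2A\log n/\lambda\rceil$. Then $m\ge2\lambda$, $m\to\infty$ and $m=O(\log n)$. Partition the non-sinks into cliques of size $m$, allowing the last one to have any size in $[m,2m)$. Obtain $H$ by joining each clique to the next by a single edge.

If a patch $U$ has $\#U\le A\log n/\lambda\le m/2$, each of its vertices has at least $m/2\ge\lambda$ neighbours outside $U$. Hence $\xi(U)\ge\lambda$ for every outcome.

The numbers of edges from the cliques of size $m$ to the sinks are independent $\mathrm{bin}(sm,1/2)$ variables. For large $n$ we have $sm\le4A\log n+2\lambda\le5A\log n$. There are $n^{1-o(1)}$ such cliques. By (10), with high probability one of them sends at most $(1-2a)\lambda m$ edges to the sinks. Its indicator function shows that, for large $n$,
$$\xi\le(1-2a)\lambda+2/m\le(1-a)\lambda .$$

*Proof of (iii).* Let $N=n-s$ and $D=8s=16\lambda$. By Friedman's theorem, choose a $D$-regular $H$ with algebraic connectivity at least $16\lambda-8\sqrt\lambda-1\ge7\lambda$. For large $n$ we have $n/2\le2N/3$. Since $Q_G\ge Q_H$, inequality (2) gives $\mu(n/2)\ge\lambda$.

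Let $z_u$ be the number of sinks adjacent to the non-sink $u$, and put $y_u=z_u-\lambda$. The $y_u$ are independent and identically distributed, with mean $0$, variance $\lambda/2$ and $|y_u|\le\lambda$. Set $t=1/(33\lambda)$, and let $f=1-ty$ on the non-sinks and $f=0$ on the sinks. Using $Q_H(y)\le2D\|y\|^2$, we get
$$Q_G(f)-\lambda\|f\|^2=t^2Q_H(y)+\sum_uy_u(1-ty_u)^2\le\sum_uy_u-(2t-33\lambda t^2)\|y\|^2=\sum_uy_u-t\|y\|^2 .$$
By the law of large numbers, the right side divided by $N$ tends to $-1/66$ in probability. Likewise $\|f\|^2/N\to1+t^2\lambda/2<1.001$. Hence $\xi\le\lambda-1/70$ with high probability. $\square$

## 5 Conclusion

For random habitats with independent edges and a diverging mean-field threshold $\lambda$, survival is decided, to first order, by $\lambda$ and by patches on the scale $\log n/\lambda$. The law of [1] is the case in which this scale is less than one vertex. Single vertices suffice for $\lambda\gg\sqrt{\log n}$. At and below $\sqrt{\log n}$ the full scale is needed in the worst case, and for fixed $\lambda$ the habitat can be healthy below the mean-field threshold with no viable patch of size $n/2$.

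Two questions remain. Our proof gives a constant $C(\epsilon)$ that is doubly exponential in $\epsilon^{-1/2}$, whereas Theorem 3(ii) only forces growth of order $\epsilon^{-2}$. We do not know the true order. Also, Theorem 3(iii) uses bounded degrees. It would be interesting to know whether a patch theorem holds for bounded $\lambda$ when all expected degrees tend to infinity, however slowly.

## References

[1] N. Apollonio, V. Tora, D. Vergni. The critical patch size problem in random graphs. arXiv:2604.00624, 2026.

[2] D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.* 44, 1995.

[3] A. S. Bandeira. Random Laplacian matrices and convex relaxations. *Found. Comput. Math.* 18, 2018. arXiv:1504.03987.

[4] F. Chung, P. Horn. The spectral gap of a random subgraph of a graph. *Internet Math.* 4, 2007.

[5] A. Coja-Oghlan, A. Lanka. The spectral gap of random graphs with given expected degrees. *Electron. J. Combin.* 16, R138, 2009.

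[6] H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon. *Schrödinger Operators*. Springer, 1987.

[7] R. Ducatez, R. Rivier. Spectral gap and embedded trees for the Laplacian of the Erdős–Rényi graph. arXiv:2309.17292, 2023.

[8] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[9] H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[10] O. Khorunzhiy, W. Kirsch, P. Müller. Lifshitz tails for spectra of Erdős–Rényi random graphs. *Ann. Appl. Probab.* 16, 2006.

[11] J. B. Kruskal. On the shortest spanning subtree of a graph and the traveling salesman problem. *Proc. Amer. Math. Soc.* 7, 1956. (The source of the forest construction in Lemma 3.)

[12] H. Kierstead, L. B. Slobodkin. The size of water masses containing plankton blooms. *J. Mar. Res.* 12, 1953.

[13] T. Kolokolnikov, B. Osting, J. von Brecht. Algebraic connectivity of Erdős–Rényi graphs near the connectivity threshold. UCLA CAM Report 16-14.

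[14] C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms* 51, 2017.

[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[17] R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

[18] M. Pirani, S. Sundaram. On the smallest eigenvalue of grounded Laplacian matrices. *IEEE Trans. Automat. Control* 61, 2016. arXiv:1406.2271.

[19] J. G. Skellam. Random dispersal in theoretical populations. *Biometrika* 38, 1951.

[20] A.-S. Sznitman. *Brownian Motion, Obstacles and Random Media*. Springer, 1998.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[22] J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.

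[23] L. Vincent. Morphological area openings and closings for grey-scale images. In *Shape in Picture*, Springer, 1994.
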